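\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\params}{\mathbf{m}}
\newcommand{\data}{\mathbf{d}}
\newcommand{\noise}{\mathbf{e}}
\newcommand{\tot}{\boldsymbol{\eta}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\fwd}{\mathbf{F}}
\newcommand{\Op}{\mathbf{O}}
\newcommand{\Ofwd}{\fwd_{\Op}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Cmax}{\overline{C}}
\newcommand{\DKL}[2]{\mathcal{D}_{\mathrm{KL}}\big(#1\,\|\,#2\big)}

\title{Short Proofs of Guarantees for Multi-type Sensor Placement\\
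in Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theory of multi-type sensor placement of Maio, Alexanderian,
Koval, and Nicholson. Their main theorem states that, under a Gaussian prior, the
expected information gain (EIG) of an error-corrected linear model is at most the
exact EIG, and that the gap is an expected Kullback--Leibler divergence between
posteriors. We prove the whole theorem in a few lines from one observation: in
the linear model, the logarithm of the posterior-to-prior ratio is a quadratic
polynomial. No entropy, determinant, or Gaussian integral is needed, and the
argument carries over to Hilbert spaces. We also shorten the analysis of their
stochastic cost-benefit greedy algorithm to the summation of a geometric series.
The approximation ratio claimed for that algorithm is false as stated, as a
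four-sensor example shows. We prove it with a rounding correction, which
disappears when the budget is a multiple of the largest sensor cost.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the choice of sensors for a Bayesian inverse problem when sensors
differ in price and in what they observe. A natural goal is to maximize the
expected information gain (EIG) within a budget. There are two obstacles: the EIG
of a nonlinear model is expensive to evaluate, and the feasible designs are too
numerous to enumerate.

Maio, Alexanderian, Koval, and Nicholson~\cite{MAKN} offer a theorem for each
obstacle. For the first, they replace the forward map by a linear model obtained
from the Bayesian approximation error (BAE) approach, called the pure-BAE model.
They prove that its EIG is a lower bound for the exact EIG, and they identify the
gap~\cite[Theorem~4.5]{MAKN}. We refer to this as the main theorem. For the
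second, they propose a stochastic cost-benefit greedy algorithm and state an
approximation ratio for it~\cite[Theorem~3.3]{MAKN}. The purpose of this article
is to simplify both arguments.

\paragraph{Related work}
The use of the pure-BAE model for design goes back to~\cite{KN}. The proof of the
main theorem in~\cite{MAKN} matches moments block by block and expands the two
EIGs into six differential entropies. It then applies a Gaussian entropy lemma
twice and finishes with the chain rule for the Kullback--Leibler (KL) divergence.

In information theory, the underlying inequality is classical. A form of it is
used by Mitra and Stark~\cite{MS}, and it follows from identities of
Cardoso~\cite{Cardoso}. The shortest earlier route known to us starts from the
variational identity of Barber and Agakov~\cite{BA}, used for design
in~\cite{Foster}. One inserts a moment-matched Gaussian and identifies the
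resulting cross-entropy with a Gaussian entropy; see Dahlke, Zheng, and
Pacheco~\cite{DZP} for this use of moment matching. Schneider and
Helin~\cite[Lemma~2.3 and Theorem~3.1]{SH} state the variational identity for
approximation error models in function spaces. For Lipschitz forward maps and
bounded linear surrogates, they evaluate it through the Feldman--H\'ajek theorem.
Our proof borrows the splitting of the logarithm from~\cite{BA}. It also borrows
the device of exchanging two laws with equal moments inside the expectation of a
quadratic, used for example by Diggavi and Cover~\cite{DC}.

The greedy recursion is due to Nemhauser, Wolsey, and Fisher~\cite{NWF}, and its
sampled version to Mirzasoleiman et al.~\cite{Mirz}. The analysis in~\cite{MAKN}
adapts that of~\cite{Mirz}. It conditions on the sample meeting an optimal set,
bounds the probability of this event by concavity, and finds the law of an
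auxiliary random sensor by a binomial calculation. Examples in which one
attractive item blocks the budget are well known; see~\cite{KMN} and, for sensor
placement, \cite[Proposition~3.4]{Ramon}.

\paragraph{Contributions}
The arguments below use no result of~\cite{MAKN}.
\begin{itemize}
\item For linear inverse problems (Section~\ref{sec:lin}), we analyze a greedy
step by looking at the first draw that lands in an optimal set. This removes the
conditioning, the auxiliary random sensor, and both appendix lemmas
of~\cite{MAKN}. We obtain a corrected form of~\cite[Theorem~3.3]{MAKN}. The
original statement is refuted in Section~\ref{sec:example}.

\item For nonlinear inverse problems (Section~\ref{sec:nonlin}), we prove the main
theorem at full strength, including the formula for the gap. The ingredients are
the classical ones credited above. The simplification is to apply moment matching
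once, directly to the logarithm of the posterior-to-prior ratio. The entropy step
of the variational route then drops out, as do the entropy lemma and chain rule
of~\cite{MAKN}. Since only this ratio enters, the same proof covers
infinite-dimensional parameters and any square-integrable forward map.
\end{itemize}

\section{Background}\label{sec:background}
This section fixes the setting and records the two elementary inequalities that we
use.

\subsection{Notation}\label{subsec:notation}
We follow the notation of~\cite{MAKN}. An overline on a random vector denotes its
mean, and $\Gam_{\mathbf{xy}}=\Cov(\mathbf{x},\mathbf{y})$. For positive
probability densities $p$ and $q$, let $\DKL{p}{q}=\int p\log(p/q)$. The pointwise
bound $p\log(p/q)\ge p-q$ shows that $\DKL{p}{q}\ge0$. It also shows that the
negative part of the integrand has integral at most one. Hence an expected KL
divergence can always be written as a single joint expectation, with value in
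$[0,\infty]$.

\subsection{Sensor selection and information gain}
Let $\params\in\R^n$ be the parameter. The \emph{exact model} for the data is
\begin{equation}\label{eq:exact}
\data=\fwd(\params)+\noise,\qquad
\params\sim\pi_{\params}=\mathcal{N}(\overline{\params},\Gam_{\params\params}),\qquad
\noise\sim\mathcal{N}(\overline{\noise},\Gam_{\noise}).
\end{equation}
Here $\params$ and $\noise$ are independent, both covariance matrices are positive
definite, and $\E\|\fwd(\params)\|^2<\infty$. The last condition is needed to
define the pure-BAE model. The EIG is
\begin{equation}\label{eq:EIG}
\Psi=\E_{\pi_{\data}}\big[\DKL{\pi_{\params|\data}}{\pi_{\params}}\big]
=\E\Big[\log\frac{\pi_{\params|\data}}{\pi_{\params}}\Big].
\end{equation}
The entries of $\data$ are indexed by a finite set $V$ of candidate sensors of all
types. A design $S\subset V$ keeps the entries indexed by $S$. This gives another
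model of the form~\eqref{eq:exact}, whose EIG we denote by $\Psi(S)$.

\subsection{Submodular optimization}
For $f:2^V\to\R$ and $v\notin S$, write $\Delta(v|S)=f(S\cup\{v\})-f(S)$. The
function $f$ is \emph{monotone} if these gains are nonnegative, and
\emph{submodular} if they do not increase as $S$ grows. If $f$ has both
properties, then adding the elements of $A\setminus S$ to $S$ one at a time gives
\begin{equation}\label{eq:submod}
f(A)-f(S)\le f(A\cup S)-f(S)\le\sum_{a\in A\setminus S}\Delta(a|S),
\qquad A,S\subset V.
\end{equation}

\section{Linear inverse problems}\label{sec:lin}
When $\fwd$ is linear and $\Gam_{\noise}$ is diagonal, the EIG is known to be
monotone and submodular in the design; see the references
in~\cite[Section~1]{MAKN}. We therefore work with a general monotone submodular
$f$ satisfying $f(\emptyset)=0$. We describe the algorithm in
Section~\ref{subsec:formulation} and analyze it in Section~\ref{subsec:greedy}.

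\subsection{Problem formulation}\label{subsec:formulation}
Each sensor has a cost $c(v)$, normalized so that $c(v)\ge1$. Put
$c(S)=\sum_{v\in S}c(v)$ and $\Cmax=\max_v c(v)$. Sensors costing more than the
budget $B$ are never used, so we assume $\Cmax\le B$. Let $S^*$ maximize $f$
subject to $c(S^*)\le B$, and let $f^*=f(S^*)$. Fix $0<\varepsilon<1$ and set
\[
T=\big\lceil c(V)\log(1/\varepsilon)/B\big\rceil .
\]

The \emph{stochastic cost-benefit greedy algorithm} of~\cite{MAKN} starts from
$S_0=\emptyset$. Given $S_i$, it forms the pool of sensors $v\notin S_i$ with
$c(S_i)+c(v)\le B$, and stops if the pool is empty. Otherwise, it makes $T$
independent draws from the pool, with probabilities proportional to cost. It then
sets $S_{i+1}=S_i\cup\{v^*\}$, where $v^*$ is a drawn sensor with the largest
ratio $\Delta(v|S_i)/c(v)$. We call the same procedure with pool $V\setminus S_i$
the \emph{unfiltered iteration}. In both cases, $S_i$ is held constant after
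stopping.

\subsection{A first-hit analysis of the greedy step}\label{subsec:greedy}
The following lemma contains all of the probabilistic work.

\begin{lemma}[Gain in One Step]\label{lem:step}
One unfiltered step from a set $S\ne V$ satisfies
\[
\E\big[\Delta(v^*|S)\big]\ge\frac{1-\varepsilon}{B}\big(f^*-f(S)\big).
\]
\end{lemma}

\begin{proof}
Let $W=c(V\setminus S)$ and $q=\min\{1,B/W\}$, so that each draw misses $S^*$ with
probability at least $1-q$. For $0\le j<T$ and $a\in S^*\setminus S$, consider the
event that the first $j$ draws miss $S^*$ and the next draw is $a$. These events
are disjoint, and each has probability at least $(1-q)^jc(a)/W$, with $0^0=1$. On
such an event,
$\Delta(v^*|S)\ge\Delta(v^*|S)/c(v^*)\ge\Delta(a|S)/c(a)$. Since gains are
nonnegative and the factors $c(a)$ cancel,
\[
\E\big[\Delta(v^*|S)\big]
\ge\sum_{j=0}^{T-1}\frac{(1-q)^j}{W}\sum_{a\in S^*\setminus S}\Delta(a|S)
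=\frac{1-(1-q)^T}{qW}\sum_{a\in S^*\setminus S}\Delta(a|S).
\]
Here $qW\le B$. Also $(1-q)^T\le\varepsilon$, because either $q=1$ or
$qT\ge\log(1/\varepsilon)$. Now apply~\eqref{eq:submod} with $A=S^*$.
\end{proof}

Iterating the lemma gives the approximation guarantee.

\begin{theorem}[Corrected Approximation Ratio]\label{thm:greedy}
The estimate
\begin{equation}\label{eq:kstep}
\E[f(S_k)]\ge\big\{1-\exp\big(-k(1-\varepsilon)/B\big)\big\}f^*
\end{equation}
holds for the unfiltered iteration for every integer $k\ge0$, and for the
stochastic cost-benefit greedy algorithm for every integer $0\le k\le B/\Cmax$.
In particular, the output $S$ of the algorithm satisfies
\begin{equation}\label{eq:ratio}
\E[f(S)]\ge\big\{1-\exp\big(-(1-\varepsilon)\lfloor B/\Cmax\rfloor/B\big)\big\}f^*.
\end{equation}
The algorithm evaluates at most $c(V)\log(1/\varepsilon)+|V|$ marginal gains.
\end{theorem}

\begin{proof}
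For the unfiltered iteration, put $g_i=f^*-\E[f(S_i)]$ and
$\alpha=(1-\varepsilon)/B\in(0,1)$. Given $S_i$, the expected gain in the next
step is at least $\alpha(f^*-f(S_i))$. This is Lemma~\ref{lem:step} if $S_i\ne V$,
and it is trivial if $S_i=V$. Thus $g_{i+1}\le(1-\alpha)g_i$, and
$g_k\le(1-\alpha)^kf^*\le e^{-\alpha k}f^*$.

Any set of at most $B/\Cmax$ sensors is affordable, so the two procedures coincide
for the first $\lfloor B/\Cmax\rfloor$ steps. Later steps cannot decrease $f$,
which gives~\eqref{eq:ratio}. Finally, the algorithm takes at most $\min\{B,|V|\}$
steps, each with at most $T\le c(V)\log(1/\varepsilon)/B+1$ evaluations.
\end{proof}

\begin{rmk}\label{rmk:claim}
In~\cite[Theorem~3.3]{MAKN}, the estimate~\eqref{eq:kstep} is asserted for the
algorithm with $k$ equal to its total number of steps, together with
\begin{equation}\label{eq:claimed}
\E[f(S_k)]\ge\big\{1-\exp\big(-(1-\varepsilon)/\Cmax\big)\big\}f^*.
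\end{equation}
Both assertions can fail; see Section~\ref{sec:example}. Theorem~\ref{thm:greedy}
gives~\eqref{eq:claimed} whenever $B/\Cmax$ is an integer, as in the experiment
of~\cite[Section~5.1]{MAKN} with $B=30$ and $\Cmax=5$. For any budget, it also
gives~\eqref{eq:claimed} after $k=\lceil B/\Cmax\rceil$ unfiltered steps, at a
total cost below $B+\Cmax$.
\end{rmk}

\section{Nonlinear inverse problems}\label{sec:nonlin}
We now turn to the main theorem. We define the surrogate in
Section~\ref{subsec:BAE}, prove the theorem in Section~\ref{subsec:bound}, and
pass to Hilbert spaces in Section~\ref{subsec:hilbert}.

\subsection{The pure-BAE model}\label{subsec:BAE}
The \emph{pure-BAE model} keeps the prior and replaces~\eqref{eq:exact} by
\begin{equation}\label{eq:BAE}
\data=\Ofwd\params+\tot,\qquad
\tot\sim\mathcal{N}(\overline{\tot},\Gam_{\tot})\ \text{ independent of }\params,
\end{equation}
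where
\begin{equation}\label{eq:BAEdefs}
\Ofwd=\Gam_{\fwd\params}\Gam_{\params\params}^{-1},\qquad
\overline{\tot}=\overline{\fwd}+\overline{\noise}-\Ofwd\overline{\params},\qquad
\Gam_{\tot}=\Gam_{\noise}+\Gam_{\fwd\fwd}-\Ofwd\Gam_{\params\params}\Ofwd^{\top}.
\end{equation}
The matrix $\Gam_{\tot}$ is positive definite, because
$\Gam_{\tot}-\Gam_{\noise}$ is the covariance of $\fwd(\params)-\Ofwd\params$.
Thus $(\params,\data)$ is a nondegenerate Gaussian vector under~\eqref{eq:BAE}. A
superscript $\Op$ marks the densities, expectations, and EIG of this model.
Unmarked quantities refer to the exact model.

The formulas~\eqref{eq:BAEdefs} commute with selecting entries of $\data$. The
results below therefore apply to each design $S$, which we omit from the notation.

\subsection{The lower bound on the EIG}\label{subsec:bound}
The following is~\cite[Theorem~4.5]{MAKN}. The hypothesis of finite differential
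entropy made there plays no role.

\begin{theorem}[Lower Bound and Gap]\label{thm:main}
The exact and pure-BAE EIGs satisfy
\begin{equation}\label{eq:main}
\Psi-\Psi^{\Op}
=\E_{\pi_{\data}}\big[\DKL{\pi_{\params|\data}}{\pi^{\Op}_{\params|\data}}\big]\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Define $\tot=\data-\Ofwd\params$ in the exact model as well. It has mean
$\overline{\tot}$, and
$\Cov(\tot,\params)=\Gam_{\fwd\params}-\Ofwd\Gam_{\params\params}=\mathbf{0}$.
Consequently, $\Cov(\tot)=\Cov(\data)-\Cov(\Ofwd\params)=\Gam_{\tot}$. So
$(\params,\tot)$, and with it $(\params,\data)$, has the same first and second
moments in the two models.

The function
$\ell=\log(\pi^{\Op}_{\params|\data}/\pi_{\params})
=\log\pi^{\Op}_{\params,\data}-\log\pi^{\Op}_{\data}-\log\pi_{\params}$
is a polynomial of degree at most two in $(\params,\data)$, since the three
densities are Gaussian. Hence $\ell$ is integrable in both models, and
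$\Psi^{\Op}=\E^{\Op}[\ell]=\E[\ell]$. Subtracting this from~\eqref{eq:EIG} gives
\begin{equation}\label{eq:oneline}
\Psi-\Psi^{\Op}
=\E\Big[\log\frac{\pi_{\params|\data}}{\pi_{\params}}-\ell\Big]
=\E\Big[\log\frac{\pi_{\params|\data}}{\pi^{\Op}_{\params|\data}}\Big],
\end{equation}
which is the expected KL divergence in~\eqref{eq:main}.
\end{proof}

\subsection{Infinite-dimensional parameters}\label{subsec:hilbert}
For an inverse problem governed by a partial differential equation, the parameter
is a function, and its differential entropy is not defined. This does not affect
the preceding proof. We only need to say what the surrogate is.

Let the prior $\mu$ be a nondegenerate Gaussian measure on a separable Hilbert
space, with mean $\overline{\params}$ and orthonormal covariance eigenpairs
$(\lambda_j,\phi_j)$. Keep the other assumptions in~\eqref{eq:exact}. The variables
$\xi_j=\lambda_j^{-1/2}\langle\params-\overline{\params},\phi_j\rangle$ are
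independent standard normals. The entrywise orthogonal projection of $\fwd$ onto
their closed span in $L^2(\mu)$ is the centered Gaussian vector
\[
\zz(\params)=\sum_j\E\big[\fwd(\params)\,\xi_j\big]\,\xi_j .
\]
Define the pure-BAE model by
\[
\data=\zz(\params)+\tot,\qquad
\tot\sim\mathcal{N}\big(\overline{\fwd}+\overline{\noise},\,
\Gam_{\noise}+\Cov(\fwd-\zz)\big)\ \text{ independent of }\params .
\]
In finite dimensions, $\zz=\Ofwd(\params-\overline{\params})$, and this
is~\eqref{eq:BAE} with a constant moved into $\tot$.

\begin{corollary}[Hilbert Space Setting]\label{cor:hilbert}
In this setting,~\eqref{eq:main} holds with posterior densities taken with respect
to $\mu$.
\end{corollary}

\begin{proof}
In the exact model, $\tot=\data-\zz$ is uncorrelated with $\zz$, by orthogonality
and the independence of $\noise$. So $(\zz,\tot)$ has the same first and second
moments in the two models. By Bayes' formula, the $\mu$-density of each posterior
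is the likelihood divided by the data density, and it is positive. For the
pure-BAE model, its logarithm is
$\ell=\log\pi^{\Op}_{\tot}(\tot)-\log\pi^{\Op}_{\data}(\zz+\tot)$.
This is a polynomial of degree at most two in $(\zz,\tot)$. Thus
$\Psi^{\Op}=\E[\ell]$, and~\eqref{eq:oneline} applies with $\pi_{\params}\equiv1$.
\end{proof}

\section{A numerical example}\label{sec:example}
We close with an example, small enough to check by hand, showing that the claims
recalled in Remark~\ref{rmk:claim} require correction. The number of steps in the
example is not random, so the meaning of $k$ is unambiguous.

\begin{proposition}\label{prop:counter}
There is a linear Gaussian problem with four sensors and uncorrelated noise such
that, for $f=\Psi$ and $\varepsilon=0.01$, the stochastic cost-benefit greedy
algorithm always stops after $k=2$ steps and violates both~\eqref{eq:kstep}
and~\eqref{eq:claimed}.
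\end{proposition}

\begin{proof}
Take $B=2.02$ and the following costs and weights:
\[
\begin{array}{c|cccc}
v&1&2&3&4\\\hline
c(v)&1&1.01&1.01&1.02\\
w_v&0&1&1&1.02
\end{array}
\]
Let $\Gam_{\params\params}=\Gam_{\noise}=\mathbf{I}_4$, and let $\fwd$ be diagonal
with entries $F_{vv}=(e^{2w_v}-1)^{1/2}$. The coordinates are independent, so
$\Psi(S)=\sum_{v\in S}\frac12\log(1+F_{vv}^2)=\sum_{v\in S}w_v$. This function is
monotone and submodular. The maximal feasible sets are $\{1,2\}$, $\{1,3\}$,
$\{1,4\}$, and $\{2,3\}$. Hence every run takes two steps, and $f^*=2$.

Since $c(V)=2B$, we have $T=\lceil2\log100\rceil=10$. Sensor $4$ has the strictly
largest cost-benefit ratio, and each draw in the first step equals $4$ with
probability greater than $1/4$. So, outside an event of probability less than
$(3/4)^{10}<0.06$, the algorithm chooses sensor $4$ first and must return
$\{1,4\}$. Therefore
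\[
\E[f(S_2)]\le1.02+0.06\,(2-1.02)<1.08 .
\]
On the other hand, $k(1-\varepsilon)/B$ and $(1-\varepsilon)/\Cmax$ both exceed
$0.97$. The right-hand sides of~\eqref{eq:kstep} and~\eqref{eq:claimed} thus
exceed $2(1-e^{-0.97})>1.24$.
\end{proof}

Two steps of the argument in~\cite{MAKN} fail on this example. The one-step
estimate is proved for the pool $V\setminus S$, but is applied after the budget
has removed the optimal sensors from the pool. In addition, the inequality
$k\ge B/\Cmax$ used there, although true in this example, fails once sensor $1$ is
deleted; in general it needs a floor. Sampling without replacement does not help,
since the first step then inspects all four sensors and the output is always
$\{1,4\}$.

\section{Conclusions}\label{sec:conc}
The pure-BAE lower bound and the formula for its gap rest on one fact: the exact
and surrogate models assign the same mean to a quadratic polynomial. Stating the
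proof this way removes all entropy calculations and makes it independent of the
dimension of the parameter. For the stochastic cost-benefit greedy algorithm,
looking at the first draw in an optimal set reduces the analysis to a geometric
series. The resulting guarantee is the one claimed in~\cite{MAKN}, with
$\lfloor B/\Cmax\rfloor$ in place of $B/\Cmax$. Proposition~\ref{prop:counter}
shows that the floor cannot be dropped.

\end{document}
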